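\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Capacity of More Capable Cognitive Interference Channels: A Counterexample and a Short Proof of the Corrected Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the capacity theorem for the {\it cognitive-more-capable} discrete memoryless cognitive interference channel, in its known four-constraint form. One telescoping identity yields both sum-rate bounds, and one superposition code meets all four constraints without Fourier--Motzkin elimination. We also show that the three-constraint form stated in arXiv:1207.2094 is false: on a cognitive-more-capable channel with binary inputs, it excludes an achievable rate pair. That form is recovered under an additional condition on the channel.
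\end{abstract}

\section{Introduction}\label{sec:intro}

When two links share a medium, each receiver hears a signal meant for the other. The interference channel \cite{Carleial} models this situation. Its {\it cognitive} version \cite{Devroye} gives one transmitter advance knowledge of the other's message, so that it can assist the primary link while sending data of its own. For the discrete memoryless cognitive interference channel (DM-CIC), capacity has been determined under weak interference \cite{Wu}, strong interference \cite{MYK}, better cognitive decoding \cite{Rini}, and a less noisy condition \cite{VaeziLN}.

Vaezi \cite{Vaezi} studied a class containing all of these, in which the cognitive receiver is more capable than the primary one. The main result there, \cite[Theorem~4]{Vaezi}, asserts that the capacity region of such a channel is the set $\cR'$ of nonnegative pairs satisfying
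\begin{subequations}\label{old}
\begin{align}
R_1 &\le I(W,X_1;Y_1), \label{old:1}\\
R_2 &\le I(X_2;Y_2|W,X_1), \label{old:2}\\
R_1+R_2 &\le I(X_1,X_2;Y_2) \label{old:3}
\end{align}
\end{subequations}
for some $p(w,x_1,x_2)$. {\it This assertion is false, so it cannot be proved as stated.} We give a counterexample in Theorem~\ref{thm:counter}. The correct region, called $\cR$ below, replaces \eqref{old:2} by two weaker constraints.

The region $\cR$ is not new. It is the one listed for this class in Vaezi's later survey \cite[Table~1]{Survey}. As the survey notes, it is also the capacity region found by Liang {\it et al.} \cite[Theorem~4]{Liang} when the cognitive receiver must decode both messages. Farsani \cite{Farsani} has likewise derived a capacity theorem for more capable cognitive channels, from a family of general outer bounds. We know of no earlier proof that $\cR$ and $\cR'$ differ.

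Our main purpose is a short proof that $\cR$ is the capacity region of every cognitive-more-capable DM-CIC. A proof can be assembled from three pieces in the literature: the outer bound of \cite[Theorem~3.2]{Wu}, a second single-letterization for the remaining sum-rate bound \cite[Appendix]{Vaezi}, and a rate-splitting inner bound followed by Fourier--Motzkin elimination \cite{Jiang,MGKS,Liang}. We replace the first two pieces by one identity. Conditioned on the primary message it gives one sum-rate bound, and conditioned on the cognitive message its sign alone gives the other. In the third piece we fix the number of cloud centers at the outset. No split rates then appear, and each constraint of $\cR$ controls one type of error. No earlier capacity bound, and no equivalence between regions, is used.

The tools are classical, and the saving comes from their arrangement. The auxiliary variable is the one El Gamal used for the more capable broadcast channel \cite{ElGamal}. The identity is a form of the Csisz\'ar sum identity \cite[Lemma~7]{CK}; for proofs by telescoping, or by exchanging one output at a time, see \cite{Kramer,NairWang}. Its sign expresses the known fact that the more capable order extends to blocks \cite{KM}. The decoders use Shannon's threshold test \cite{Shannon}.

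Section~\ref{sec:models} fixes the model, and Section~\ref{sec:main} gives the capacity theorem. Section~\ref{sec:comp} presents the counterexample and a condition under which $\cR'$ is correct. Section~\ref{sec:concl} concludes, and the converse is written out in the Appendix.

\section{Preliminaries and Definitions}\label{sec:models}

All alphabets are finite, logarithms are to base two, and $h$ is the binary entropy function. We write $\bX=(X_1,X_2)$ for the pair of inputs, $\bX_i$ for its value at time $i$, and $\bX^n$ for the whole block.

\subsection{Discrete Memoryless Cognitive Interference Channel}

A DM-CIC is a transition law $p(y_1,y_2|x_1,x_2)$, applied independently at each time. A code of length $n$ has independent messages $M_1,M_2$, with $M_j$ uniform on $\{0,\dots,N_j-1\}$. The primary codeword $X_1^n$ is a function of $M_1$, and the cognitive codeword $X_2^n$ is a function of $(M_1,M_2)$. Receiver $j$ estimates $M_j$ from $Y_j^n$.

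A nonnegative pair $(R_1,R_2)$ is {\it achievable} if some sequence of codes has vanishing average error probability and $\liminf_n \frac1n\log N_j\ge R_j$ for $j=1,2$. The {\it capacity region} $\mathcal C$ is the closure of the set of achievable pairs.

\subsection{More Capable DM-CIC}

\begin{defn}[\cite{Vaezi}]
A DM-CIC is {\it cognitive-more-capable} if every input distribution $p(x_1,x_2)$ satisfies
\begin{align}\label{mc}
I(X_1,X_2;Y_1)\le I(X_1,X_2;Y_2).
\end{align}
\end{defn}

\section{Main Results}\label{sec:main}

Let $\cR$ be the set of nonnegative pairs $(R_1,R_2)$ satisfying
\begin{subequations}\label{R}
\begin{align}
R_1 &\le I(U,X_1;Y_1), \label{R:1}\\
R_2 &\le I(X_2;Y_2|X_1), \label{R:2}\\
R_1+R_2 &\le I(U,X_1;Y_1)+I(X_2;Y_2|U,X_1), \label{R:3}\\
R_1+R_2 &\le I(X_1,X_2;Y_2) \label{R:4}
\end{align}
\end{subequations}
for some joint law $p(u,x_1,x_2)p(y_1,y_2|x_1,x_2)$.

This set is closed, for the usual reason. By the support lemma \cite[Appendix~C]{EK}, the averages over $U$ of any $d$ continuous functions of $p(x_1,x_2|u)$ can be reproduced by a variable taking at most $d$ values. Preserving $p(x_1,x_2)$, $H(Y_1|U,X_1)$ and $H(Y_2|U,X_1)$ preserves \eqref{R}. Hence $|\mathcal U|\le|\mathcal X_1||\mathcal X_2|+1$ suffices, and closedness follows by compactness.

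\subsection{An Outer Bound}

\begin{thm}\label{thm:outer}
Every cognitive-more-capable DM-CIC satisfies $\mathcal C\subseteq\cR$.
\end{thm}

\begin{proof}
See Section~\ref{app:outer}.
\end{proof}

The argument follows a single quantity, the advantage $\Delta(M)$ of receiver~2 over receiver~1 when a message $M$ is known. Up to Fano terms, $n(R_1+R_2)$ is bounded both by $I(\bX^n;Y_1^n)+\Delta(M_1)$ and by $I(\bX^n;Y_2^n)-\Delta(M_2)$. Since $\Delta(M)$ telescopes into single-letter advantages, the first bound gives \eqref{R:3} and the second gives \eqref{R:4}.

\subsection{An Achievable Rate Region}

The next inner bound is known \cite{Jiang,Liang}. We prove it directly in the form \eqref{R}.

\begin{thm}\label{thm:inner}
Every DM-CIC satisfies $\cR\subseteq\mathcal C$.
\end{thm}

\begin{proof}
Fix $p(u,x_1,x_2)$, a nonnegative pair satisfying \eqref{R}, and $\delta>0$. Put $a=I(U,X_1;Y_1)$ and
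\[
N_j=\lceil 2^{n(R_j-2\delta)}\rceil,\qquad K=\lceil 2^{n(a-R_1)}\rceil .
\]
Thus $K$ uses up the slack in \eqref{R:1}.

{\it Code.} Draw three layers of codewords. Within a layer, all letters are independent given the earlier layers.
\begin{itemize}
\item For each $m_1$, draw $x_1^n(m_1)$ from $p(x_1)$.
\item For each $m_1$ and $0\le k<K$, draw $u^n(m_1,k)$ from $p(u|x_1)$ given $x_1^n(m_1)$.
\item For each $(m_1,m_2)$, draw $x_2^n(m_1,m_2)$ from $p(x_2|u,x_1)$ given $u^n(m_1,\,m_2\bmod K)$ and $x_1^n(m_1)$.
\end{itemize}
The transmitters send $x_1^n(M_1)$ and $x_2^n(M_1,M_2)$.

{\it Decoding.} For variables $A,B,Y$ under the fixed law, with $B$ possibly absent, say that $(A^n,B^n,Y^n)$ passes the test $[A;Y|B]$ if
\[
\prod_{i=1}^n p(Y_i|A_i,B_i)>2^{n(I(A;Y|B)-\delta)}\prod_{i=1}^n p(Y_i|B_i).
\]
Receiver~1 seeks the unique $m_1$ for which $x_1^n(m_1)$, some $u^n(m_1,k)$, and $Y_1^n$ pass $[U,X_1;Y_1]$. Receiver~2 seeks the unique $(m_1,m_2)$ whose codewords, together with $Y_2^n$, pass all three of $[X_2;Y_2|X_1]$, $[X_2;Y_2|U,X_1]$ and $[X_1,X_2;Y_2]$.

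{\it Errors.} Suppose $(m_1,m_2)$ is sent, and average over the code. The true codewords pass their tests with probability tending to one, by the law of large numbers. Every wrong candidate falls in one row of the following table, where congruences are modulo $K$.
\[
\begin{array}{c|l|l|l}
\text{Receiver}&\text{Candidate}&\text{Number of candidates, at most}&\text{Test }[A;Y|B]\\ \hline
1& m_1'\ne m_1,\ \text{any }k & (N_1-1)K\le 2\cdot2^{n(a-2\delta)} & {[U,X_1;Y_1]}\\
2& m_1'=m_1,\ m_2'\not\equiv m_2 & N_2-1\le 2^{n(R_2-2\delta)} & {[X_2;Y_2|X_1]}\\
2& m_1'=m_1,\ m_2'\equiv m_2,\ m_2'\ne m_2 & (N_2-1)/K\le 2^{n(R_1+R_2-a-2\delta)} & {[X_2;Y_2|U,X_1]}\\
2& m_1'\ne m_1,\ \text{any }m_2' & (N_1-1)N_2\le 2\cdot 2^{n(R_1+R_2-2\delta)} & {[X_1,X_2;Y_2]}
\end{array}
\]
In each row the candidate shares $B^n$ with the true codewords, and given $(B^n,Y^n)$ its $A^n$ has law $\prod_i p(\cdot|B_i)$. The ratio $\prod_i p(Y_i|A_i,B_i)/p(Y_i|B_i)$ therefore has mean at most one. By Markov's inequality, the candidate passes the test in its row with probability at most $2^{-n(I(A;Y|B)-\delta)}$.

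By \eqref{R:1}--\eqref{R:4}, in that order, each row has at most $2\cdot2^{n(I(A;Y|B)-2\delta)}$ candidates. The error probability is thus at most $o(1)+8\cdot2^{-n\delta}$, and some deterministic code does as well. Letting $\delta\to0$ gives $(R_1,R_2)\in\mathcal C$.
\end{proof}

\subsection{The Capacity of the Cognitive-More-Capable DM-CIC}

Theorems~\ref{thm:outer} and~\ref{thm:inner} concern the same set, so together they prove the capacity theorem.

\begin{thm}\label{thm:cap}
The capacity region of every cognitive-more-capable DM-CIC is the region $\cR$ defined by \eqref{R}. It is achieved by superposition coding with three layers.
\end{thm}

\begin{rem}
The index $m_2\bmod K$ places part of the cognitive message in the cloud center, and is therefore a form of rate splitting. With $K=1$ the code becomes the two-layer code of \cite{Vaezi}, which achieves $\cR'$.
\end{rem}

\section{Comparison and Classification}\label{sec:comp}

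We now compare $\cR$ with the region $\cR'$ of \eqref{old}. Nothing in this section is needed for Theorem~\ref{thm:cap}. The Markov chain $U\to\bX\to Y_j$ gives
\begin{align}\label{split}
I(X_2;Y_j|X_1)=I(U;Y_j|X_1)+I(X_2;Y_j|U,X_1),\qquad j=1,2.
\end{align}
Taking $U=W$ shows that $\cR'\subseteq\cR$. The inclusion can be strict.

\begin{thm}\label{thm:counter}
Let $X_1,X_2$ be binary. Let $Y_1$ be the output of a binary symmetric channel with input $X_2$ and crossover probability $1/8$. Let $Y_2=(X_1,E)$, where $E$ is the output of a binary erasure channel with input $X_2$ and erasure probability $1/2$. This DM-CIC is cognitive-more-capable, and all of $\cR'$ satisfies $R_1+2R_2\le1$. However, $\mathcal C$ contains $(\rho,1/2)$, where
\[
\rho=\frac1{16}\log\frac{5^5\,11^{11}}{2^{40}\,3^6}\approx0.0096 .
\]
Hence $\mathcal C$ is strictly larger than the closed convex hull of $\cR'$.
\end{thm}

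\begin{proof}
Section~\ref{app:bsc} verifies that $I(X_2;Y_1)\le\frac12H(X_2)$ for every input law. Therefore
\[
I(\bX;Y_1)=I(X_2;Y_1)\le\tfrac12H(X_2)=I(X_2;E)\le I(\bX;Y_2),
\]
which is \eqref{mc}.

Given $p(w,x_1,x_2)$, put $s=H(X_2|W,X_1)$. By data processing, \eqref{old:1} implies $R_1\le I(W,X_1;X_2)\le1-s$, while \eqref{old:2} reads $R_2\le s/2$. So $R_1+2R_2\le1$ on $\cR'$.

Now let $U$ and $X_1$ be independent fair bits, and obtain $X_2$ by flipping $U$ independently with probability $1/4$. Then $Y_1\ne U$ with probability $5/16$, and the right-hand sides of \eqref{R} are
\[
1-h(\tfrac5{16}),\qquad \tfrac12,\qquad 1-h(\tfrac5{16})+\tfrac12h(\tfrac14),\qquad \tfrac32 .
\]
Expanding the entropies gives $\rho=\frac12-h(\frac5{16})+\frac12h(\frac14)$. This is positive because $5^5\,11^{11}>8.9\cdot10^{14}$ and $2^{40}\,3^6<8.1\cdot10^{14}$. The pair $(\rho,1/2)$ meets \eqref{R:2} and \eqref{R:3} with equality. It satisfies \eqref{R:1} since $h(\frac14)\le1$, and \eqref{R:4} since $\rho\le1$. By Theorem~\ref{thm:inner} it lies in $\mathcal C$.
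\end{proof}

\begin{rem}
The example rests on two known facts about broadcast channels. For these parameters, the erasure channel is more capable than the symmetric channel but not less noisy \cite{Nair}. In that range, telling the erasure receiver the other message enlarges the capacity region, as observed by Khezeli and Chen \cite{KC}; see also \cite{KS} for this side-information model. Here the primary input $X_1$ delivers the side information.
\end{rem}

\begin{rem}
The faulty step in \cite{Vaezi} is its Theorem~2, which identifies $\cR'$ with the region given by \eqref{R:1}, \eqref{R:3} and \eqref{R:4}. Its proof moves rate from one message to the other, as a broadcast encoder may, but here $X_1$ cannot carry $M_2$. For instance, if $Y_1=Y_2=X_1$ is binary, those three constraints admit $(0,1)$, whereas $R_2=0$ throughout $\cR'$. Theorem~\ref{thm:counter} shows that restoring \eqref{R:2} does not repair the identification. Its proof never uses \eqref{old:3}, so it also refutes the outer bound in \cite[Corollary~1]{Vaezi}.
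\end{rem}

Under an extra hypothesis, the standard device of randomly erasing the auxiliary variable does recover \eqref{old}.

\begin{thm}\label{thm:old}
Consider a cognitive-more-capable DM-CIC. Suppose that each $p(u,x_1,x_2)$ satisfies at least one of
\begin{subequations}
\begin{align}
I(X_1;Y_2)&\le I(X_1;Y_1), \label{alt:1}\\
I(U;Y_1|X_1)&\le I(U;Y_2|X_1). \label{alt:2}
\end{align}
\end{subequations}
Then $\mathcal C=\cR'$.
\end{thm}

\begin{proof}
It remains to show that $\cR\subseteq\cR'$. Let $(R_1,R_2)$ satisfy \eqref{R}, and put
\[
a=I(U,X_1;Y_1),\quad b=I(X_2;Y_2|U,X_1),\quad a_0=I(X_1;Y_1),\quad b_0=I(X_2;Y_2|X_1).
\]
Then $R_1+R_2\le a_0+b_0$. This follows either from \eqref{R:4} and \eqref{alt:1}, or from \eqref{R:3}, \eqref{split} and \eqref{alt:2}.

If $R_2\le b$, take $W=U$. Otherwise $b<R_2\le b_0$, so $R_2=\lambda b+(1-\lambda)b_0$ for some $\lambda\in[0,1]$. Using an independent coin, let $W$ equal $U$ with probability $\lambda$ and a new erasure symbol otherwise. Then $I(X_2;Y_2|W,X_1)=R_2$, and
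\[
I(W,X_1;Y_1)=\lambda(a+b)+(1-\lambda)(a_0+b_0)-R_2\ge R_1 .
\]
The input law is unchanged, so \eqref{old:3} holds as well.
\end{proof}

\begin{table}[tb]
\renewcommand{\arraystretch}{1.2}
\caption{Classes of DM-CIC. Each inequality is required for all $p(u,x_1,x_2)$.}\label{table}
\centering
\begin{tabular}{|l|l|l|}
\hline
\bfseries Class & \bfseries Condition & \bfseries Capacity region\\ \hline\hline
cognitive-less-noisy \cite{VaeziLN} & $I(U;Y_1)\le I(U;Y_2)$ & $\cR=\cR'$\\ \hline
better cognitive decoding \cite{Rini} & $I(U,X_1;Y_1)\le I(U,X_1;Y_2)$ & $\cR=\cR'$\\ \hline
weak interference \cite{Wu} & $I(X_1;Y_1)\le I(X_1;Y_2)$ and \eqref{alt:2} & $\cR=\cR'$\\ \hline
strong interference \cite{MYK} & $I(X_2;Y_2|X_1)\le I(X_2;Y_1|X_1)$ and \eqref{mc} & $\cR=\cR'$\\ \hline
more capable broadcast \cite{ElGamal} & $|\mathcal X_1|=1$ and \eqref{mc} & $\cR=\cR'$\\ \hline
cognitive-more-capable & \eqref{mc} & $\cR$, which can exceed $\cR'$\\ \hline
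\end{tabular}
\end{table}

Theorem~\ref{thm:old} covers the first five rows of Table~\ref{table}. In the first three, \eqref{mc} follows on taking $U=\bX$. In the first two, \eqref{alt:2} follows by applying the defining inequality given each value of $X_1$, and in the third it is assumed. Under strong interference, conditioning the two defining inequalities gives
\[
I(X_2;Y_2|U,X_1)\le I(X_2;Y_1|U,X_1),\qquad I(X_2;Y_1|X_1)\le I(X_2;Y_2|X_1),
\]
so \eqref{split} yields \eqref{alt:2}. For a broadcast channel, both sides of \eqref{alt:1} vanish.

\section{Conclusions}\label{sec:concl}

The four-constraint capacity region of the cognitive-more-capable DM-CIC follows from one telescoping identity and one three-layer superposition code. The three-constraint region of \cite{Vaezi} is correct on the earlier classes in Table~\ref{table}, but not on the whole cognitive-more-capable class. It misses rate pairs that are reached by placing part of the cognitive message in the cloud center.

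\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:outer}}\label{app:outer}

Fix a code of length $n$. For $M\in\{M_1,M_2\}$, define
\[
\Delta(M)=I(\bX^n;Y_2^n|M)-I(\bX^n;Y_1^n|M),
\]
and let $T_i=(Y_1^{i-1},Y_{2,i+1}^n)$. Since the channel is memoryless,
\begin{align}\label{markov}
(M,\bX^n,T_i)\to\bX_i\to(Y_{1i},Y_{2i})
\end{align}
is a Markov chain whose last step is the channel law.

\begin{lem}\label{lem}
$\displaystyle \Delta(M)=\sum_{i=1}^n\big[I(\bX_i;Y_{2i}|M,T_i)-I(\bX_i;Y_{1i}|M,T_i)\big]$.
\end{lem}

\begin{proof}
Put $F_i=I(\bX^n;Y_1^i,Y_{2,i+1}^n|M)$, so that $\Delta(M)=F_0-F_n$. By the chain rule and \eqref{markov},
\begin{align*}
F_{i-1}&=I(\bX^n;T_i|M)+I(\bX_i;Y_{2i}|M,T_i),\\
F_{i}&=I(\bX^n;T_i|M)+I(\bX_i;Y_{1i}|M,T_i).
\end{align*}
Subtract, and sum over $i$.
\end{proof}

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set
\[
U=(Q,M_1,T_Q),\qquad \bX=\bX_Q,\qquad Y_j=Y_{jQ}.
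\]
By \eqref{markov}, these variables have a law of the form required in \eqref{R}. Moreover $X_1$ is a function of $U$, so $(U,X_1)$ may be replaced by $U$ there. We show that the numbers $r_j=\frac1nI(M_j;Y_j^n)$ satisfy \eqref{R}.

Independence of the messages and data processing give
\[
nr_1\le I(\bX^n;Y_1^n|M_2),\qquad nr_2\le I(\bX^n;Y_2^n|M_1).
\]
Also, $H(Y_j^n|M,\bX^n)=nH(Y_j|\bX)$ and $H(Y_j^n)\le nH(Y_j)$, so
\[
I(M;Y_j^n)+I(\bX^n;Y_j^n|M)=I(\bX^n;Y_j^n)\le nI(\bX;Y_j).
\]

The individual bounds \eqref{R:1} and \eqref{R:2} are direct:
\begin{align*}
nr_1&=\sum_i I(M_1;Y_{1i}|Y_1^{i-1})\le\sum_i I(M_1,T_i;Y_{1i})\le nI(U;Y_1),\\
nr_2&\le H(Y_2^n|M_1)-nH(Y_2|\bX)\le\sum_iH(Y_{2i}|X_{1i})-nH(Y_2|\bX)\le nI(X_2;Y_2|X_1).
\end{align*}
Lemma~\ref{lem} with $M=M_1$ gives \eqref{R:3}:
\begin{align*}
n(r_1+r_2)&\le I(M_1;Y_1^n)+I(\bX^n;Y_2^n|M_1)=I(\bX^n;Y_1^n)+\Delta(M_1)\\
&\le n\big[I(\bX;Y_1)+I(\bX;Y_2|U)-I(\bX;Y_1|U)\big]=n\big[I(U;Y_1)+I(X_2;Y_2|U)\big].
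\end{align*}
With $M=M_2$, every term in Lemma~\ref{lem} is nonnegative, by \eqref{mc} applied to the law of $\bX_i$ given each value of $(M_2,T_i)$. This gives \eqref{R:4}:
\[
n(r_1+r_2)\le I(\bX^n;Y_1^n|M_2)+I(M_2;Y_2^n)=I(\bX^n;Y_2^n)-\Delta(M_2)\le nI(\bX;Y_2).
\]

Thus $(r_1,r_2)\in\cR$ for every code. If the code has error probability $P_e$, Fano's inequality gives $nr_j\ge(1-P_e)\log N_j-1$. Along a sequence of codes achieving $(R_1,R_2)$, the pairs $(\min\{r_1,R_1\},\min\{r_2,R_2\})\in\cR$ therefore converge to $(R_1,R_2)$. Since $\cR$ is closed, $\mathcal C\subseteq\cR$. \hfill$\square$

\subsection{The Inequality Used in Theorem~\ref{thm:counter}}\label{app:bsc}

The inequality $I(X_2;Y_1)\le\frac12H(X_2)$ is a case of the comparison in \cite{Nair}; we include a proof. For $|t|\le1$,
\[
1-h\Big(\frac{1-t}2\Big)=\sum_{k\ge1}c_kt^{2k},\qquad c_k=\frac1{2k(2k-1)\ln2},\qquad \sum_{k\ge1}c_k=1 .
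\]
Write $\Pr\{X_2=1\}=(1-t)/2$ and $\theta=3/4$, so that $\Pr\{Y_1=1\}=(1-\theta t)/2$. The sequence $\theta^{2k}$ decreases in $k$, while $1-t^{2k}$ is nondecreasing. Chebyshev's sum inequality with weights $c_k$ gives
\[
I(X_2;Y_1)=\sum_kc_k\theta^{2k}(1-t^{2k})\le\Big(\sum_kc_k\theta^{2k}\Big)\Big(\sum_kc_k(1-t^{2k})\Big)=\big(1-h(\tfrac18)\big)H(X_2).
\]
Finally, $h(\frac18)=3-\frac78\log7>\frac12$, because $7^7=823543<2^{20}$. \hfill$\square$

\end{document}
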